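# On the Linearity of Bayesian Interpolators Without Finite Variance: Non-Gaussian Processes Beyond AR(1) and Rigidity for Smooth Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which linear interpolation rules are exactly Bayesian for a non-Gaussian process, assuming a finite mean but neither a finite variance nor a generative model. For stable AR(1) processes, the Bayesian interpolator is a known spline that uses two neighboring samples. We show that this locality is not necessary. Subtract from the operator that defines this spline any convolution whose total variation is less than the zeroth-order coefficient. The resulting spline, which can depend on every sample, is the Bayesian estimator of a stationary, mixing, integrable non-Gaussian process, for all finite sampling designs at once. Moreover, every stochastically continuous stationary process is a limit in law of stationary integrable processes with this estimator. On a bounded interval, we construct symmetric α-stable examples for every 1 < α < 2, for small polynomial perturbations of the linear spline. In the opposite direction, an integrable, nondegenerate process on a connected open subset of $\mathbb R^d$ with linear Bayesian estimators is a Gaussian scale mixture whenever its one-sample regression coefficient is continuously differentiable. The first construction shows that Lipschitz continuity does not suffice.**

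***Index Terms*—Alpha-stable process, Bayesian estimator, harness, interpolation, kriging, spline.**

## I. Introduction

Splines are the Bayesian interpolators of Gaussian processes [2]. Amini, Thévenaz, Ward, and Unser [1] showed that they can also be Bayesian for non-Gaussian ones. Among continuous-time AR(1) models with symmetric innovations, they found two such families: stable processes and Lévy processes. In both, the estimate depends only on the two neighboring samples. Their method is confined to first-order models, and it leaves open how far the phenomenon extends.

Several lines of work bear on this question. Vershik [3] and Hardin [4] characterized Gaussian scale mixtures by linearity of regression, but they condition on arbitrary linear combinations of the values. Conditioning on point samples is a much weaker requirement. Characterizations in that setting, such as [5]–[8], also prescribe the conditional variance.

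The two-neighbor rule itself is the subject of the theory of harnesses [9]–[11]. For stable vectors, criteria for the linearity of a given regression are available [12, Sec. 4.1], [13]. For discrete index sets, Kingman [14], [15] constructed families with prescribed linear regressions that no Gaussian family has. The idea of trading the variance for freedom in the coefficients goes back to his work. Asymptotic optimality of kriging for non-Gaussian fields [16] is a different question from the exact one considered here.

### A. Scope

We assume only that the process has a finite mean. Linearity is required for every finite set of sampling locations and at every point, inside or outside their convex hull. To our knowledge, the examples previously known on an interval are Gaussian scale mixtures and processes that obey a two-neighbor rule.

### B. Contribution

We show that these two classes are far from exhaustive. An infinite-dimensional family of nonlocal splines is Bayesian for stationary non-Gaussian processes, and each such spline is Bayesian for a dense set of stationary laws. On a bounded interval, there are α-stable examples with α arbitrarily close to 2.

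The difficulty, compared with the discrete case, is to satisfy a continuum of regression identities with a single law. We use step functions whose breakpoints are uniform order statistics. For these, the continuous-time identities reduce exactly to discrete ones, which we solve by successive corrections.

We also prove a converse that needs no second moment. If the one-sample regression coefficient is $C^1$, only Gaussian scale mixtures remain. This covers the splines of all AR($n$) models with $n\ge2$.

### C. Outline

Section II defines the estimators and splines, and Section III states the results. Sections IV and V develop the tools, which are used in the proofs of Section VI. Section VII gives examples.

## II. Model

### A. Bayesian Estimators

Let $s$ be a real process on a set $T$ with $\mathbb E|s(x)|<\infty$. A *design* is a nonempty finite set $S=\{x_1,\dots,x_m\}\subset T$. The Bayesian estimator is
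$$\hat s_S(x)=\mathbb E\{s(x)\mid s(S)\},\qquad s(S)=(s(x_1),\dots,s(x_m)).$$
We call $s$ *Bayes-linear* if, for all $S$ and $x\in T$, this is a linear combination of the samples with deterministic weights. In particular,
$$\mathbb E\{s(x)\mid s(y)\}=\rho(x,y)\,s(y). \tag{1}$$

The process is *nondegenerate* if no nontrivial finite linear combination of its values vanishes almost surely. It is a *Gaussian scale mixture* if it has the finite-dimensional laws of $\sqrt\Theta\,G$, where $G$ is centered Gaussian and $\Theta\ge0$ is independent of $G$. Integrable Gaussian scale mixtures are Bayes-linear.

### B. Splines

Let $\kappa,\gamma>0$, put $c=\kappa\gamma$, and let $W$ be a finite signed measure on $\mathbb R$ with total variation $\|W\|<c$. Define
$$\mathrm L_0=(\mathrm D+\kappa\mathrm I)(\gamma\mathrm I-\mathrm D),\qquad \mathrm Lm=\mathrm L_0m-W*m. \tag{2}$$
An *L-spline with knots $S$* is a bounded continuous function with $\mathrm Lm=0$ on $\mathbb R\setminus S$ in the sense of distributions. For $W=0$ and $\gamma=(\alpha-1)\kappa$, we recover the kernels of [1] with $1<\alpha\le2$.

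On the unit interval, we use
$$\Lambda m=-m''-\varepsilon\int_0^1w(\cdot,u)\,m(u)\,du, \tag{3}$$
where $w$ is a real polynomial and $|\varepsilon|\max_{[0,1]^2}|w|<8$. A *Λ-spline with knots $S$* is continuous on $[0,1]$, vanishes at $0$ and $1$, and satisfies $\Lambda m=0$ on $(0,1)\setminus S$.

**Lemma 1.** *In both cases, exactly one spline with knots $S$ takes given values on $S$. If $W$ has a strictly positive density, the weight of every sample in the L-spline is strictly positive at every point outside $S$.*

The proof is in Appendix A.

## III. Main Results

**Theorem 1.** *Let $\mathrm L$ be as in (2), with $\|W\|<\kappa\gamma$.*

*(i) There is a stationary, mixing, symmetric, infinitely divisible process on $\mathbb R$ whose Bayesian estimator, for every design, is the L-spline through the samples. It is integrable, continuous in mean, and nondegenerate, and it is not a Gaussian scale mixture.*

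*(ii) Every stochastically continuous stationary process on $\mathbb R$ is a limit, in finite-dimensional distributions, of stationary integrable processes whose Bayesian estimators are these L-splines.*

By (ii), exact optimality of such a spline imposes no restriction on a stationary law that survives weak limits. Theorem 1 guarantees only a first moment. On a bounded interval, we can reach every stability index below 2.

**Theorem 2.** *Let $1<\alpha<2$ and let $w$ be a real polynomial. There is $\varepsilon_0>0$ such that, for $|\varepsilon|<\varepsilon_0$, the Λ-spline is the Bayesian estimator, for every design, of a symmetric α-stable process on $(0,1)$. This process is nondegenerate and is not a Gaussian scale mixture.*

In these examples, $\rho$ has a corner on the diagonal. Without one, the situation is rigid.

**Theorem 3.** *Let $T\subset\mathbb R^d$, $d\ge1$, be open and connected. Let $s$ be integrable, nondegenerate, and Bayes-linear on $T$. If the coefficient $\rho$ in (1) is $C^1$ on $T\times T$, then $s$ is a Gaussian scale mixture.*

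The hypothesis on $\rho$ holds when $s$ is stationary on $\mathbb R^d$ and continuously differentiable in mean, because
$$\rho(x,y)=\frac{\mathbb E\{s(x-y)\operatorname{sgn}s(0)\}}{\mathbb E|s(0)|}.$$

**Corollary 1.** *Let $K$ be a strictly positive-definite $C^1$ covariance on such a set $T$. Suppose that an integrable process has the same Bayesian estimators as the centered Gaussian process $G$ with covariance $K$. Then it has the law of $\sqrt\Theta\,G$.*

This applies to AR($n$) covariances with $n\ge2$, and to Matérn covariances of smoothness greater than $1/2$ in any dimension.

## IV. Preliminaries

A *word* of length $n\ge0$ is a vector $z\in\mathbb R^n$, extended by $z_0=z_{n+1}=0$. We write $|z|$ for its maximum norm and $z^{(j)}$ for $z$ with its $j$th entry deleted. We also put
$$(\Delta z)_j=2z_j-z_{j-1}-z_{j+1}.$$

Draw $n+1$ independent uniform points in $(0,1)$. Let $\tau_1<\dots<\tau_{n+1}$ be their order statistics, and let $N(t)$ count those in $(0,t]$. We denote by $[z]$ the law of the step function
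$$F_z(t)=z_{N(t)}.$$
For $y\in\mathbb R^{n-1}$ and $1\le j\le n$, we denote by $\langle y,j\rangle$ the law of the pair $(F_y,\tau_j)$. We call it an *elementary defect of level $n$*. The symbol $*$ applied to such laws means that independent step functions are added, with the marked point retained.

A *test* is a design $S$ together with a bounded Borel function $\Phi$ on $\mathbb R^S$. For a measure $\mu$ on step functions, put
$$m_\mu(t)=\int F(t)\,\Phi(F(S))\,\mu(dF).$$
Let $E$ be a signed measure on pairs $(F,t)$. We write $\mathcal D\mu=E$ if, for every test,
$$-m_\mu''(t)\,dt=\int_F\Phi(F(S))\,E(dF,dt)\quad\text{on }(0,1)\setminus S. \tag{4}$$

For a linear operator $\mathcal W$, we write $\mathcal W\mu$ for the measure $(\mathcal WF)(t)\,dt\,\mu(dF)$. The *defect* of $\mu$ is $\mathcal D\mu-\mathcal W\mu$. It represents $-m_\mu''-\mathcal Wm_\mu$ off $S$, for all tests simultaneously. Our aim is to construct positive measures without defect.

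**Lemma 2.** *For $z\in\mathbb R^n$,*
$$\mathcal D[z]=(n+1)\sum_{j=1}^n(\Delta z)_j\,\langle z^{(j)},j\rangle. \tag{5}$$
*For convolutions of such laws, $\mathcal D(\mu*\nu)=(\mathcal D\mu)*\nu+(\mathcal D\nu)*\mu$.*

**Proof.** The vector $F_z(S)$ depends only on how many points fall in each gap of $S$. Hence $m=m_{[z]}$ is a polynomial on each gap, and moving a point within a gap does not change $\Phi$.

Differentiating $m$ places one of the $n+1$ points at $t$ and replaces $z$ by its first difference. A second differentiation gives
$$m''(t)=n(n+1)\,\mathbb E\{(z_{k+2}-2z_{k+1}+z_k)\,\Phi\}.$$
Here two points are placed at $t$, and $k$ is the number of the other $n-1$ points below $t$. If $k=j-1$, the step with value $z_j$ has length zero. Merging the two points at $t$ then leaves the word $z^{(j)}$, with $t$ as its $j$th breakpoint. This gives (5).

For the product rule, write $F$ as a sum of two independent terms. In each of the two resulting contributions to $m$, condition on the other term. ∎

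The point of (5) is that $\langle z^{(j)},j\rangle$ does not depend on $z_j$. Contributions of different words can therefore cancel. The next lemma gives an exact cancellation, which is needed for Theorem 2.

**Lemma 3.** *For $1\le j\le n$, there is a positive measure $\pi$ on $\{\zeta\in\mathbb Z^n:|\zeta|\le n\}$, of mass at most $(n+1)2^n$, with the following property. The image of $(\Delta\zeta)_i\,\pi(d\zeta)$ under $\zeta\mapsto\zeta^{(i)}$ is $\delta_0$ for $i=j$, and is zero for $i\ne j$.*

**Proof.** Use the increments $\eta_a=\zeta_a-\zeta_{a-1}$, $1\le a\le n+1$, which sum to zero. Then $(\Delta\zeta)_i=\eta_i-\eta_{i+1}$, and deleting $\zeta_i$ replaces $\eta_i,\eta_{i+1}$ by their sum. Denote the operation in the statement by $\partial_i$. It annihilates measures that are invariant under the exchange of $\eta_i$ and $\eta_{i+1}$.

With $e_a$ the $a$th unit vector, define
$$\lambda_a=\sum_{B}\frac{(-1)^{|B|+1}}{|B|(|B|+1)}\,\delta_{|B|e_a-\mathbf 1_B},$$
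where $B$ runs over the nonempty subsets of $\{1,\dots,n+1\}\setminus\{a\}$. If $a\notin\{i,i+1\}$, then $\partial_i\lambda_a=0$ by symmetry.

Let $a=i$, and let $B$ be a set of $k$ indices that avoids $i$ and $i+1$. The terms of $B$ and $B\cup\{i+1\}$ have the same image. Their coefficients after multiplication by $\eta_i-\eta_{i+1}$ are
$$\frac{(-1)^{k+1}}{k+1}\qquad\text{and}\qquad\frac{(-1)^k}{k+1}.$$
They cancel for $k\ge1$. For $k=0$, only the second term is present, and it gives $\delta_0$. Thus $\partial_i\lambda_i=\delta_0$, and by symmetry $\partial_i\lambda_{i+1}=-\delta_0$.

Now take
$$\pi=\sum_{a\le j}\lambda_a+\sum_{a=1}^{n+1}|\lambda_a|.$$
The first sum has the required property. The second is permutation invariant, so every $\partial_i$ annihilates it, and it makes $\pi$ positive. Each $|\lambda_a|$ has mass at most $2^{n-1}$. ∎

## V. Bayesian Interpolation

**Lemma 4.** *Suppose that $x\mapsto\mathbb E\{s(x)\Phi(s(S))\}$ is a spline with knots $S$ for every test. Then $\hat s_S$ is the spline through the samples.*

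**Proof.** Let $\varphi_k$ be the spline with $\varphi_k(x_l)=\delta_{kl}$. By Lemma 1,
$$\mathbb E\Big\{\Big(s(x)-\sum_k\varphi_k(x)s(x_k)\Big)\Phi(s(S))\Big\}=0$$
for every bounded $\Phi$. ∎

Call a finite measure $\mu$ on functions $f:\mathbb R\to\mathbb R$ *balanced* if $\int\|f\|_1\,d\mu<\infty$ and, for every test, the integrable function $\int f(\cdot)\Phi(f(S))\,d\mu$ is annihilated by $\mathrm L$ off $S$.

**Lemma 5.** *Let $\mu$ be balanced, and let $(\Phi_y)_{y\in\mathbb R}$ be uniformly bounded and jointly measurable. Then*
$$\bar m(x)=\iint f(x-y)\,\Phi_y(f(S-y))\,\mu(df)\,dy \tag{6}$$
*is an L-spline with knots $S$.*

**Proof.** The function is bounded by a constant times $\int\|f\|_1d\mu$. It is continuous because translation is continuous in $L^1$. For each $y$, the inner integral is annihilated by $\mathrm L$ off $S$. Pair with a smooth function of compact support in $\mathbb R\setminus S$, and apply Fubini's theorem. ∎

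## VI. Proofs

### A. Proof of Theorem 1

We first map the line to $(0,1)$. Put
$$g(x)=e^{-\kappa x}+e^{\gamma x},\qquad \tau(x)=e^{\gamma x}/g(x),\qquad f=g\cdot(F\circ\tau).$$
Since $\mathrm L_0$ annihilates $g$ and $g\tau$, we have $\mathrm L_0f=-g\,\tau'^2\,F''\circ\tau$. Define $\mathcal W$ by
$$(\mathcal WF)\circ\tau=\frac{W*f}{g\,\tau'^2}.$$

Regard $h=g\tau'$ and $p=g/\tau'$ as functions of $t=\tau(x)$. With $\theta=\kappa/(\kappa+\gamma)$, direct computation gives
$$h(t)=(\kappa+\gamma)\,t^{1-\theta}(1-t)^\theta,\qquad -h''=c\,p,$$
and
$$\|f\|_1=\int|F|\,p\,dt,\qquad \|W*f\|_1=\int|\mathcal WF|\,h\,dt. \tag{7}$$
We identify $f$ with $F$.

Let $e$ be a function on the simplex $\{0<\tau_1<\dots<\tau_n<1\}$. Write $\langle y,j;e\rangle$ for the image of $e\,d\tau$ under $\tau\mapsto(F_y,\tau_j)$, and give it the cost $\int|e|\,h(\tau_j)\,d\tau$. Let $\mathcal E$ be the space of finite sums of such measures of finite cost. Let $\|E\|$ be the infimum of the total cost over representations of $E$. The elementary defect $\langle y,j\rangle$ has cost $h_{n,j}=\mathbb E\,h(\tau_j)$.

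By treating $t$ as an additional breakpoint with no jump, we see that $\mathcal W[z]\in\mathcal E$. By (7),
$$\|\mathcal W[z]\|\le\|W\|\int\|f\|_1\,d[z]. \tag{8}$$

**Claim 1.** *For $E\in\mathcal E$ and $\eta>0$, there is a finite combination $E'$ of elementary defects, of total cost at most $\|E\|+\eta$, with $\|E-E'\|\le\eta$.*

**Proof.** It suffices to treat $\langle y,j;e\rangle$ with $e$ continuous on the closed simplex. The Bernstein polynomials of $e$ and of $|e|$ on the simplex converge uniformly to $e$ and $|e|$ [17].

Each Bernstein basis polynomial of degree $M-n$ is a positive multiple of the joint density of $n$ selected order statistics out of $M$ uniform points. With this density, $\langle y,j;\cdot\rangle$ is an elementary defect of level $M$: repeat entries of $y$, including the zeros at its ends, so that the other points carry no jump. The total cost of the resulting combination is the integral of $h(\tau_j)$ against the Bernstein polynomial of $|e|$. ∎

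**Claim 2.** *Let $\langle y,j\rangle$ have level $n$, let $\delta\in\mathbb R$, and let $\eta>0$. There is a finite positive combination $\nu$ of laws $[z]$, $z\in\mathbb R^n$, of mass at most $\eta/(n+1)$, such that*
$$\|\mathcal D\nu-\delta\langle y,j\rangle\|\le\eta,\qquad c\int\|f\|_1\,d\nu\le|\delta|\,h_{n,j}+\eta.$$

This is a discrete statement of the kind studied in [14], [15].

**Proof.** Let $Q$ be the $n\times n$ matrix with entries $1/2$ next to the diagonal and zeros elsewhere. Put $\mathbf h=(h_{n,i})_{i}$ and $P_i=\int p(t)\Pr\{N(t)=i\}\,dt$.

Apply (5) to the $i$th unit word with $\Phi=1$, and integrate against $h$. Two integrations by parts give
$$2(n+1)\,\big((I-Q)\mathbf h\big)_i=c\,P_i. \tag{9}$$
The boundary terms vanish because $\Pr\{N(t)=i\}$ is a polynomial that vanishes at $0$ and $1$.

Assume $\delta\ne0$. Insert into $y$, at position $j$, a large entry $R$ with the sign of $\delta$, and call the result $z$. Give $[z]$ the positive mass $\delta/((n+1)(\Delta z)_j)$. By (5), applying $\mathcal D$ produces
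$$\delta\langle y,j\rangle+\delta\sum_{i\ne j}\frac{(\Delta z)_i}{(\Delta z)_j}\langle z^{(i)},i\rangle.$$
As $|R|\to\infty$, the mass tends to zero. The ratios tend to $-1/2$ for $i=j\pm1$ and to $0$ otherwise. By (9), the contribution to $c\int\|f\|_1d\nu$ tends to $|\delta|((I-Q)\mathbf h)_j$.

Treat each unwanted term in the same way, and repeat. Let $a_k(i)$ be the sum of the absolute coefficients of the terms with index $i$ that remain after $k$ rounds. Thus $a_0=|\delta|e_j$. For any fixed number of rounds, we can choose the inserted entries so that $a_k\le Q^ka_0$ up to arbitrarily small errors. Since $(I-Q)\mathbf h\ge0$, the total contribution to $c\int\|f\|_1d\nu$ is, up to such errors, at most
$$\sum_{k\ge0}(Q^ka_0)\cdot(I-Q)\mathbf h=|\delta|\,h_{n,j}.$$
Finally, $Q^k\to0$, so finitely many rounds suffice. ∎

**Claim 3.** *Let $\mu_0$ be a finite positive combination of laws $[z]$, and let $\eta>0$. There is a balanced measure $\mu=\mu_0+\sum_ib_i[z^i]$ with $b_i\ge0$ and $\sum_ib_i(n_i+1)\le\eta$, where $n_i$ is the length of $z^i$.*

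**Proof.** Suppose that $\mu_k$ has been constructed, with defect $E_k\in\mathcal E$. By Claims 1 and 2, there is a finite positive combination $\nu_k$ for which, up to arbitrarily small errors,
$$\mathcal D\nu_k=-E_k,\qquad c\int\|f\|_1\,d\nu_k\le\|E_k\|.$$
Its mass, weighted by the word lengths plus one, can be made less than $2^{-k-1}\eta$.

Put $\mu_{k+1}=\mu_k+\nu_k$. Its defect is $(E_k+\mathcal D\nu_k)-\mathcal W\nu_k$. Fix $q$ with $\|W\|/c<q<1$. By (8), we can arrange that
$$\|E_k\|\le Cq^k,\qquad\int\|f\|_1\,d\nu_k\le Cq^k/c+q^k.$$

Let $\mu$ be the increasing limit of $\mu_k$. For any test, $m_k=\int f(\cdot)\Phi(f(S))\,d\mu_k$ converges in $L^1(\mathbb R)$. By (4) and the definition of $h$,
$$\int_{\mathbb R\setminus S}|\mathrm Lm_k|\,dx\le\|\Phi\|_\infty\|E_k\|\to0.$$
Hence $\mu$ is balanced. ∎

Let $\ell(f)$ be the length of the smallest interval that supports $f$. The variable $\tau^{-1}(U)$, with $U$ uniform, is integrable. Therefore $\int\ell\,d[z]\le C(n+1)$ for $z\in\mathbb R^n$, and the measure in Claim 3 satisfies $\int\ell\,d\mu<\infty$.

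*Proof of (i).* Apply Claim 3 to $\mu_0=[1]$, the law of the one-letter word $1$. Add the image of $\mu$ under $f\mapsto-f$, which keeps the measure balanced. Let $(f_i,y_i)$ be a Poisson process with intensity $\mu(df)\,dy$, and put
$$s(x)=\sum_if_i(x-y_i).$$
The sum is locally finite. The process is stationary, symmetric, infinitely divisible, integrable, and continuous in mean. It is mixing because the intensity of the terms that meet two bounded sets tends to zero as the sets are moved apart.

The Mecke formula [18] states that $\mathbb E\sum_i\Psi(\xi_i,\Pi)=\int\mathbb E\Psi(\xi,\Pi+\delta_\xi)\,\lambda(d\xi)$ for a Poisson process $\Pi=\sum_i\delta_{\xi_i}$ of intensity $\lambda$. It shows that $\mathbb E\{s(x)\Phi(s(S))\}$ has the form (6), with $\Phi_y(a)=\mathbb E\Phi(a+s(S))$. Lemmas 4 and 5 identify the estimator.

Since $\mu\ge[1]$, there is a positive probability that $s$ is nonzero at a prescribed point of $S$ and zero at all the others. This implies nondegeneracy. It also rules out a Gaussian scale mixture, whose values vanish simultaneously.

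*Proof of (ii).* Take a measurable version of the given process $u$, and fix $A>0$. By Appendix B and Claim 3 with small $\eta$, there is a balanced probability measure $\mu$ and a coupling of $f\sim\mu$ with $u$ such that
$$\int\mathbb E\min\{1,|f(x)-u(x)\mathbf 1_{[0,A)}(x)|\}\,dx\le1. \tag{10}$$
Take independent copies $(f_k,u_k)$, $k\in\mathbb Z$, and an independent uniform $Y\in[0,A)$. Put
$$s_A(x)=\sum_kf_k(x-Y-kA).$$
This process is stationary and integrable. In the $k$th term of $\mathbb E\{s_A(x)\Phi(s_A(S))\}$, average first over the other copies. Summing over $k$ gives $1/A$ times an expression of the form (6). Thus the Bayesian estimator of $s_A$ is the L-spline.

Define $u_A$ in the same way from $u_k\mathbf 1_{[0,A)}$. By (10),
$$\mathbb E\min\{1,|s_A(x)-u_A(x)|\}\le1/A.$$
With probability at least $1-\operatorname{diam}(S)/A$, all of $S$ lies in one block, and then $u_A(S)$ has the law of $u(S)$. Let $A\to\infty$. □

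### B. Proof of Theorem 2

Now $\mathcal W$ is the integral operator in (3). The corrections of Claim 2 are too large to control a moment of order $\alpha$. We replace them by those of Lemma 3, and we keep separate sets of breakpoints for separate words.

For a finite list of words $\mathbf z=(z^1,\dots,z^k)$, of lengths $n_1,\dots,n_k$, write $[\mathbf z]=[z^1]*\dots*[z^k]$. Put
$$H=192^{1/(2-\alpha)},\qquad \sigma(\mathbf z)=\sum_i(2H)^{n_i}|z^i|.$$
To a defect $e=\langle y,j\rangle*[\mathbf z]$, with $\langle y,j\rangle$ of level $n$, assign a *size* and a *weight*:
$$\Sigma=1+(2H)^n|y|+\sigma(\mathbf z),\qquad \omega(e)=H^n\Sigma^{\alpha-1}.$$
The weight of a finite combination is the sum of the weights multiplied by the absolute coefficients.

**Claim 4.** *There is $\varepsilon_0>0$ such that the following holds for $|\varepsilon|<\varepsilon_0$. For each such $e$ and each sign, there is a finite positive combination $\nu$ of laws $[\mathbf z']$ with*
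$$\mathcal D\nu-\mathcal W\nu=\pm e+E,\qquad \int(1+\|F\|_\infty^\alpha)\,d\nu\le2\omega(e),$$
*where $E$ is a finite combination of weight at most $\omega(e)/2$.*

**Proof.** Let $\tilde y$ be $y$ with a zero inserted at position $j$. Take $R=\pm\Sigma$ and $\pi$ from Lemma 3, and put
$$\nu=\frac1{(n+1)\Sigma}\int[\tilde y+R\zeta]*[\mathbf z]\;\pi(d\zeta).$$
Its mass is at most $2^n/\Sigma$. In each list that occurs, the maximum norms of the words sum to at most $(n+1)\Sigma\le2^n\Sigma$. This gives the moment bound, since $H\ge8$. Each list also satisfies
$$1+\sigma\le\Sigma':=(4H)^n\Sigma.$$

*The term $\mathcal D\nu$.* Apply Lemma 2. By Lemma 3, the part that contains $R\,\Delta\zeta$ is exactly $\pm e$. The remaining terms come from $\Delta\tilde y$ and from the $\Delta z^i$, and they have size at most $\Sigma'$. For any word $z$ of length $l$,
$$(l+1)\sum_i|(\Delta z)_i|\le4l(l+1)|z|\le6\cdot2^l|z|.$$
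Their total weight is therefore at most
$$\frac{2^n}{\Sigma}\cdot6\big((2H)^n|y|+\sigma(\mathbf z)\big)\,\Sigma'^{\,\alpha-1}\le6\,(8H^{\alpha-2})^n\,\omega(e)\le\frac{\omega(e)}4.$$
This is where $\alpha<2$ is used.

*The term $\mathcal W\nu$.* Let $B_1,\dots,B_r$ be the densities of the order statistics of $r$ uniform points. They span the polynomials of degree less than $r$. For $r$ large enough, we can thus write
$$w(t,u)=\sum_{a,b}w_{ab}B_a(t)B_b(u),\qquad C_w=\sum_{a,b}|w_{ab}|.$$
The measure $\delta_0(dF)\,B_a(t)\,dt$ is the elementary defect $\langle0,a\rangle$ of level $r$.

Consider $[z]$ multiplied by $\int B_bF$, where $z$ has length $l$. This integral is the expected value of $F$ at the $b$th smallest of $r$ additional uniform points. The pattern in which these points interlace with the breakpoints is independent of the combined order statistics. The product is therefore a combination of laws $[z']$, where $z'$ has length $l+r$ and $|z'|=|z|$. The absolute coefficients sum to at most $|z|$.

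Apply this to each word in each list. Then $\mathcal W\nu$ is a combination of defects of level $r$ and of size at most $(2H)^r\Sigma'$. Its absolute coefficients sum to at most $|\varepsilon|C_w4^n$. Its weight is at most
$$|\varepsilon|\,C_w\,(2H^2)^r\,(16H^{\alpha-2})^n\,\omega(e).$$
Since $16H^{\alpha-2}<1$, this is at most $\omega(e)/4$ for small $|\varepsilon|$, uniformly in $e$. ∎

Start from $\mu_0=[1]$. The computations above show that its defect is a finite combination of the allowed form. At each round, cancel every term of the current defect by Claim 4. The weight is at least halved. The measures increase to a limit $\mu$ with
$$\int(1+\|F\|_\infty^\alpha)\,d\mu<\infty.$$

Weights dominate total variations. Hence, for every test, $\Lambda m_\mu=0$ off $S$. By dominated convergence, $m_\mu$ is continuous and vanishes at $0$ and $1$. Let $\varphi_k$ be the cardinal Λ-splines for $S=\{t_k\}$, and put
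$$r_t(F)=F(t)-\sum_k\varphi_k(t)F(t_k).$$
Lemma 1 gives
$$\int r_t(F)\,\Phi(F(S))\,d\mu=0. \tag{11}$$
By truncation, (11) also holds for $\Phi(a)=|v\cdot a|^{\alpha-1}\operatorname{sgn}(v\cdot a)$.

Let $s$ be the symmetric α-stable process defined by
$$\mathbb E\,e^{\mathrm j\,v\cdot s(S)}=e^{-\psi_S(v)},\qquad \psi_S(v)=\int|v\cdot F(S)|^\alpha\,d\mu.$$
Differentiate $\mathbb E\exp\{\mathrm j\,v\cdot s(S)+\mathrm j\lambda r_t(s)\}$ at $\lambda=0$. By (11), we get $\mathbb E\{r_t(s)e^{\mathrm j\,v\cdot s(S)}\}=0$ for all $v$. Thus $\hat s_S$ is the Λ-spline.

Since $\mu\ge[1]$, the function $\psi_S$ is the sum of a convex nonnegative function and a positive multiple of $\sum_k|v_k|^\alpha$. So $s$ is nondegenerate, and $\psi_S$ is not twice differentiable at the unit vectors when $|S|\ge2$. For a Gaussian scale mixture, homogeneity would make $\psi_S$ a power of a positive-definite quadratic form, which is smooth away from the origin. □

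### C. Proof of Theorem 3

The idea is to move one sample at a time. When $\rho$ is $C^1$, a slow motion loses nothing in Jensen's inequality and so preserves the law. Closed loops of such motions then generate all rotations.

We repeatedly use strict convexity in the following form.

**(J)** If $B$ is a conditional expectation of an integrable $A$ and $\mathbb E\sqrt{1+A^2}\le\mathbb E\sqrt{1+B^2}$, then $A=B$ almost surely.

For a finite set $U$, put $r_U=s-\hat s_U$, with $r_\emptyset=s$. For $x,y\notin U$, there is a constant $c_U(x,y)$ with
$$\mathbb E\{r_U(x)\mid s(U),s(y)\}=c_U(x,y)\,r_U(y).$$
Indeed, the left side is a combination of $r_U(y)$ and $s(U)$, and conditioning on $s(U)$ shows that the second part is zero.

**Claim 5.** *For $x\ne y$, $c_U(x,y)c_U(y,x)\ne1$. Moreover, $c_U$ is $C^1$ on $(T\setminus U)^2$.*

**Proof.** If the product were $1$, each of $r_U(x)$ and $c_U(x,y)r_U(y)$ would be a conditional expectation of the other. By (J), they would be equal, contrary to nondegeneracy.

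We have $c_\emptyset=\rho$ and $r_{U\cup\{u\}}(x)=r_U(x)-c_U(x,u)r_U(u)$. Conditioning on $s(U)$ and $s(y)$ gives
$$c_{U\cup\{u\}}(x,y)=\frac{c_U(x,y)-c_U(x,u)\,c_U(u,y)}{1-c_U(y,u)\,c_U(u,y)}.$$
The second assertion follows by induction. ∎

Put $N_U(x)=\mathbb E|r_U(x)|>0$ and $\xi_U=r_U/N_U$. The regression coefficient of $\xi_U(x)$ on $\xi_U(y)$ is
$$\bar c(x,y)=c_U(x,y)\,N_U(y)/N_U(x).$$

**Claim 6.** *The law of $(s(U),\xi_U(x))$ is constant as $x$ ranges over a connected component of $T\setminus U$. The process $\xi_U$ is continuous in mean.*

**Proof.** Jensen's inequality gives $|\bar c|\le1$. Since $c_U$ is continuous and equals $1$ on the diagonal, $N_U$ and $\bar c$ are continuous.

The product $\bar c(x,y)\bar c(y,x)=c_U(x,y)c_U(y,x)$ is $C^1$ and attains its maximum $1$ on the diagonal. Its gradient vanishes there. Hence, locally uniformly,
$$0\le1-\bar c(x,y)\le1-\bar c(x,y)\bar c(y,x)=o(|x-y|).$$

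Let $0\le\chi\le1$ be Borel, let $a\in\mathbb R$, and put $J(x)=\mathbb E\{\chi(s(U))\,|\xi_U(x)-a|\}$. Conditional Jensen and $\mathbb E|\xi_U|=1$ give
$$J(x)\ge J(y)-(1-\bar c(x,y)).$$
Exchanging $x$ and $y$ shows that $J$ has zero derivative, so it is constant on each component. These quantities determine the joint law.

Now let $x_n\to x$. The pairs $(\xi_U(x_n),\xi_U(x))$ eventually have fixed marginals, so they are tight and uniformly integrable. Any limit in law $(A,B)$ has equal marginals and satisfies $\mathbb E\{A\mid B\}=B$. By (J), $A=B$. This gives convergence in mean. ∎

Fix $U$, and write $\xi=\xi_U$ and $Z(x,y)=(\xi(x),\xi(y))^{\mathsf T}$. Write $Z\simeq Z'$ if $(s(U),Z)$ and $(s(U),Z')$ have the same law. Let
$$\Gamma(x,y)=\{A\in GL_2(\mathbb R):AZ(x,y)\simeq Z(x,y)\}.$$
For $x\ne y$, this group is compact, because it is closed and preserves the norm $\lambda\mapsto\mathbb E|\lambda\cdot Z(x,y)|$.

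**Claim 7.** *If $x\ne y$ lie in the same component of $T\setminus U$, then $\Gamma(x,y)$ contains a conjugate of $SO(2)$.*

**Proof.** The variable $\xi_{U\cup\{y\}}(x)$ is $\xi(x)-\bar c(x,y)\xi(y)$ divided by its $L^1$ norm. This norm is jointly continuous in $(x,y)$ by Claim 6. Apply Claim 6 to $U\cup\{y\}$. If $x'$ lies in the same component of $T\setminus(U\cup\{y\})$ as $x$, then
$$Z(x',y)\simeq A(x,x';y)\,Z(x,y). \tag{12}$$
Here $A$ is invertible, has second row $(0,1)$, depends continuously on its arguments, and equals $I$ when $x'=x$. Moving $y$ gives similar matrices with first row $(1,0)$.

These moves conjugate the groups $\Gamma$. We may thus assume that $x,y$ lie on an open line segment $\mathcal I\subset T\setminus U$. Order $\mathcal I$ so that $x<y$, and let $Z_0$ be the vector $Z$ at this pair.

An infinite compact subgroup of $GL_2(\mathbb R)$ contains a conjugate of $SO(2)$. Suppose, then, that the group is finite. For each pair $x<y$ in $\mathcal I$, the matrices $M$ with $Z(x,y)\simeq MZ_0$ form a coset of this finite group. By (12) and its counterpart, they form a covering of the triangle $\{x<y\}$. The triangle is simply connected, so there is a continuous choice $M(x,y)$.

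By uniqueness of lifts, $M(x',y)=A(x,x';y)M(x,y)$. Thus the second row of $M$ is a function $b(y)$ of $y$ alone. Likewise, the first row is a function $a(x)$ of $x$ alone. As $y\downarrow x$,
$$\mathbb E|(a(x)-b(y))Z_0|=\mathbb E|\xi(x)-\xi(y)|\to0.$$
Hence $a=b$, and
$$(\xi(x),\xi(y))\simeq(a(x)Z_0,\,a(y)Z_0)\qquad\text{for all }x<y. \tag{13}$$

Take $x<y<z$ in $\mathcal I$. The rows $a(x)$ and $a(z)$ are independent, so $a(y)=\lambda a(x)+\lambda'a(z)$ for some $\lambda,\lambda'$. By (13),
$$\bar c(y,x)=\lambda+\lambda'\bar c(z,x),\qquad \bar c(y,z)=\lambda\,\bar c(x,z)+\lambda'.$$
The conditional expectation of $\xi(y)$ given $s(U),s(x),s(z)$ is a combination of $\xi(x)$ and $\xi(z)$. By the tower property, its coefficients solve the same system, which is nonsingular by Claim 5. It therefore equals $\lambda\xi(x)+\lambda'\xi(z)$.

By (13), this variable has the law of $a(y)Z_0$, which is the law of $\xi(y)$. Now (J) gives $\xi(y)=\lambda\xi(x)+\lambda'\xi(z)$, contrary to nondegeneracy. ∎

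To finish, let $S=\{x_1,\dots,x_m\}$ with $m\ge2$, in increasing order if $d=1$. Let $V$ be the span of the samples. The automorphisms of $V$ that preserve the law of every element form a compact group $\Gamma_S$. Choose an invariant inner product, and let $e_1,\dots,e_m$ be the basis dual to the samples.

Apply Claim 7 with $U=S\setminus\{x_k,x_{k+1}\}$. It gives a circle subgroup of $\Gamma_S$ that fixes the span of $s(U)$ pointwise. This subgroup must consist of all rotations of the plane spanned by $e_k$ and $e_{k+1}$.

For $k\ge2$, the invariant complement of $\mathfrak{so}(k)$ in $\mathfrak{so}(k+1)$ is irreducible. So any Lie subalgebra that properly contains $\mathfrak{so}(k)$ is all of $\mathfrak{so}(k+1)$. By induction on $k$, it follows that $\Gamma_S\supset SO(V)$.

Consequently, $\|v\|=\mathbb E|v|$ is a Euclidean norm on each $V$, and the law of $v$ depends only on $\|v\|$. Schoenberg's theorem [19] states that a continuous radial function that equals $1$ at the origin and is positive definite in every dimension is a mixture of Gaussians. Hence
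$$\mathbb Ee^{\mathrm jv}=\mathbb Ee^{-\Theta\|v\|^2/2}$$
for some $\Theta\ge0$ and every finite combination $v$ of values of $s$. □

*Proof of Corollary 1.* Here $\rho(x,y)=K(x,y)/K(y,y)$, which is nonzero near the diagonal. If $s$ vanishes almost surely at one point, then (1) and connectedness show that it does so everywhere, and we take $\Theta=0$.

Otherwise, suppose that $\sum_ka_ks(x_k)=0$. Conditioning on each $s(x_l)$ gives $\sum_ka_kK(x_k,x_l)=0$, so all $a_k$ vanish. Theorem 3 applies. If $C$ is the covariance of the Gaussian factor, then $C(x,y)/C(y,y)=K(x,y)/K(y,y)$. By symmetry, $C(y,y)/K(y,y)$ is locally constant, so $C$ is a multiple of $K$. □

## VII. Examples

*A second-order model.* Let $K$ be a sum of two AR(1) covariances with rates $\kappa_1<\kappa_2$. Up to a constant factor, the reciprocal of its spectral density is
$$\frac{(\omega^2+\kappa_1^2)(\omega^2+\kappa_2^2)}{\omega^2+\beta^2}=\omega^2+c-\frac{(\beta^2-\kappa_1^2)(\kappa_2^2-\beta^2)}{\omega^2+\beta^2},$$
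where $\kappa_1<\beta<\kappa_2$ and $c=\kappa_1^2+\kappa_2^2-\beta^2$.

This is the symbol of (2), with $\kappa=\gamma=\sqrt c$ and with $W$ a positive multiple of $e^{-\beta|x|}dx$. Its positivity at $\omega=0$ means that $\|W\|<c$. Combinations of the functions $K(\cdot-x_k)$ are L-splines. So the Gaussian interpolator of this ARMA(2,1) model, which uses every sample, is also exactly Bayesian for a mixing non-Gaussian process.

Here $\rho(x,y)=K(x-y)/K(0)$ is Lipschitz. Thus $C^1$ cannot be weakened to Lipschitz in Theorem 3. By Corollary 1, no such process exists for an AR(2) covariance.

*A stable process with a quadratic interpolator.* Take $w=1$ and $\varepsilon\ne0$ small in Theorem 2. Add the knots $0$ and $1$ with value zero. Let $\bar s$ be the piecewise linear interpolant, and let $d_k$ be the gap lengths. On $[x_k,x_{k+1}]$,
$$\hat s_S(x)=\bar s(x)+\frac{(x-x_k)(x_{k+1}-x)}2\cdot\frac{\varepsilon\int_0^1\bar s}{1-\frac{\varepsilon}{12}\sum_ld_l^3}.$$
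Every sample enters through the integral. The measure $\mu$ built for $\alpha$ also has all lower moments, so the same formula is Bayesian for a stable process of each index in $(1,\alpha]$.

## VIII. Conclusion

Without a finite variance, exact linearity of the Bayesian estimator does not force a process to be a Gaussian scale mixture or to obey a two-neighbor rule. It does force a Gaussian scale mixture, for nondegenerate processes, when the one-sample regression coefficient is $C^1$.

The classification is not complete. We have not treated the operators (2) with $\|W\|\ge\kappa\gamma$, or regression coefficients that are rougher than Lipschitz. The stable processes of Theorem 2 are not stationary, and we do not know whether stationary stable analogues exist. We also make no claim that the posterior variances of our examples are finite.

## Appendix A: Proof of Lemma 1

For bounded continuous $u$, let $\mathrm G_Su$ be the bounded solution of $\mathrm L_0m=u$ off $S$ that vanishes on $S$. By the maximum principle, $\mathrm G_S$ is positive and has norm at most $1/c$ in the supremum norm.

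Let $m^0$ be the $\mathrm L_0$-spline with the given values. A bounded continuous function is an L-spline with these values exactly when
$$m=m^0+\mathrm G_S(W*m).$$
The right side is a contraction in $m$, which gives existence and uniqueness.

Suppose that $W$ has a positive density and that the data are nonnegative and not all zero. Then all terms of the Neumann series are nonnegative, and $\mathrm G_S(W*m^0)>0$ off $S$.

For Λ, the same contraction argument applies. The Dirichlet Green operator of $-\mathrm D^2$ on a gap has norm at most $1/8$.

## Appendix B: The Approximation (10)

By stochastic continuity, there is a random step function $\phi$, supported in $[0,A]$ and having finitely many possible paths, such that
$$\int\mathbb E\min\{1,|\phi-u\mathbf 1_{[0,A)}|\}\,dx\le1/4.$$
For each path, define a word of length $n$ by
$$z_i=(\phi/g)\big(\tau^{-1}(i/(n+1))\big),$$
and put $f=g\cdot(F_z\circ\tau)$. By the law of large numbers, $f(x)\to\phi(x)$ in probability at every continuity point of $\phi$.

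Markov's inequality bounds $\Pr\{f(x)\ne0\}$ by $\tau(x)/\tau(0)$ for $x<0$, and by $(1-\tau(x))/(1-\tau(A))$ for $x>A$. Both bounds are integrable. Hence, for large $n$, the left side of (10) is at most $1/2$ when $f$ has the resulting law $\mu_0$. This law is a finite mixture of laws $[z]$.

Apply Claim 3 and normalize. The added part has mass at most $\eta$, and the integral of $\ell$ against it is at most $C\eta$. It increases the left side of (10) by at most $(A+C)\eta$, which is less than $1/2$ for small $\eta$.
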